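\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{A short convergence proof for the relaxed inertial alternating minimization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The alternating minimization algorithm (AMA) solves linearly constrained separable convex problems in which one block is strongly convex. Yang, Tang and Peng introduced a relaxed inertial three-block AMA. They deduced its convergence in Hilbert spaces from a theorem on inertial three-operator splitting, which in turn rests on two theorems on inertial fixed point iterations. In this paper, we give a short direct proof. It uses the optimality conditions of the three subproblems and one energy, which is a sum of two squares. The same computation gives both of their convergence theorems, allows a larger range of parameters, and does not need the inertial parameters to be monotone. Finally, we show by examples that two hypotheses which are used in the original proof, but are missing from the original statement, cannot be omitted.

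\section{Introduction}

Let $H,H_1,H_2,H_3$ be real Hilbert spaces. We consider the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{x_1,x_2,x_3}\ & f_1(x_1)+f_2(x_2)+f_3(x_3)\\
\textrm{s.t. }\ & L_1x_1+L_2x_2+L_3x_3=b,
\end{aligned}
\end{equation}
where each $f_i:H_i\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, each $L_i:H_i\to H$ is a nonzero bounded linear operator, and $b\in H$. Chen et al.\ \cite{CHYY} showed that the alternating direction method of multipliers, extended directly to three blocks, may diverge on (\ref{P}). When $f_1$ is strongly convex, a convergent alternative is the method of Davis and Yin \cite{DY}, which extends the two-block AMA of Tseng \cite{Tseng}. Yang, Tang and Peng \cite{YTP} added relaxation and inertia to this method. Their main result \cite[Theorem 3.1]{YTP} gives convergence of the iterates and of the objective values under bounds on the parameters. A companion result \cite[Theorem 3.2]{YTP} reaches the same conclusions under a summability condition.

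The proof in \cite{YTP} has several layers. The algorithm is first identified with an inertial three-operator splitting for the dual problem. The convergence of that splitting is quoted from Cui et al.\ \cite{CTY}. They use the averagedness of the Davis--Yin operator \cite{DY}, together with the fixed point theorems of Bo\c{t} et al.\ \cite{BCH} and Maing\'e \cite{Mainge}, both of which develop the method of Alvarez and Attouch \cite{AA}. The primal conclusions are then recovered from the dual ones.

Two of these layers have since been shortened. Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT} analyzed the non-inertial splitting without averagedness and doubled the range of the step size; see also Dao and Phan \cite{DP}. Maul\'en et al.\ \cite{MFP} streamlined the inertial fixed point theorem, and Cortild and Peypouquet \cite{CP} extended their analysis. Combining \cite{AT} with \cite{MFP} gives the simplest earlier route to the main theorem of \cite{YTP} that we know. This route retains the passage to the dual and back, and it identifies weak limits through maximal monotonicity. Its inertial part uses a Lyapunov function with a negative term, of the form
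\begin{equation}\label{old}
\|z^k-z\|^2-\alpha_{k-1}\|z^{k-1}-z\|^2+c_k\|z^k-z^{k-1}\|^2 .
\end{equation}
One uses the monotonicity of $\{\alpha_k\}$ to show that (\ref{old}) decreases, a separate argument to bound it below, and a second summation, of positive parts, to show that $\|z^k-z\|$ converges.

The purpose of this paper is to give a proof that needs none of these steps. Our contributions are as follows. (i) We replace (\ref{old}) by a sum of two squares. It is nonnegative by definition, and its limit is the limit of the squared distance. One identity for it covers both theorems of \cite{YTP}. (ii) We work with the algorithm itself, and use no resolvent, fixed point map or maximal monotonicity. One subgradient inequality identifies the weak limits and also gives the convergence of the objective values. (iii) As a by-product, the inertial parameters need not be nondecreasing, and the range of step sizes and relaxation parameters is enlarged.

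The statement in \cite{YTP} requires two corrections. Its proof uses the existence of a Lagrange multiplier, which does not follow from its relative interior assumption in infinite dimensions. Its proof of the strong convergence of the multipliers also assumes that the adjoints $L_i^*$ are bounded below. We state both hypotheses explicitly, and we show that the theorem is false without either of them.

The paper is organized as follows. Section 2 fixes the notation and proves the lemma on inertia. Section 3 proves the convergence theorem and shows that it covers all the parameters allowed in \cite{YTP}. Section 4 contains the counterexamples, and Section 5 concludes.

\section{Preliminaries}

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The class of proper, lower semicontinuous convex functions on $H$ is $\Gamma_0(H)$. For $h\in\Gamma_0(H)$, we denote the conjugate by $h^*$ and the subdifferential by $\partial h$. We use the following textbook facts \cite{BC}. The function $h$ is weakly lower semicontinuous, and
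\begin{equation}\label{fenchel}
\xi\in\partial h(a)\iff a\in\partial h^*(\xi)\iff h(a)+h^*(\xi)=\langle a,\xi\rangle .
\end{equation}
If $\xi\in\partial h(a)$ and $\xi'\in\partial h(a')$, then $\langle \xi-\xi',a-a'\rangle\ge0$. The lower bound improves to $\mu\|a-a'\|^2$ when $h$ is $\mu$-strongly convex.

The function $h$ is uniformly convex on a set $C\subset\dom h$ if, for some increasing function $\phi:[0,+\infty)\to[0,+\infty]$ vanishing only at $0$,
$$
h(ta+(1-t)a')+t(1-t)\phi(\|a-a'\|)\le th(a)+(1-t)h(a')\qquad \forall a,a'\in C,\ t\in(0,1).
$$
Taking $t=1/2$, and bounding the value at the midpoint from below by the two subgradient inequalities, gives
\begin{equation}\label{unif}
\phi(\|a-a'\|)\le\langle \xi-\xi',a-a'\rangle\qquad\forall a,a'\in C,\ \xi\in\partial h(a),\ \xi'\in\partial h(a').
\end{equation}

The next lemma contains everything we need about inertia. For $\alpha\in[0,1)$, put
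$$
\kappa(\alpha)=1+\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.
$$

\begin{lemma}\label{lem}
Let $0\le\alpha_k\le\alpha<1$, $y\in H$ and $\eta>1$. Let $\{y^k\}$, $\{p^k\}$ and $\{g^k\}$ be sequences in $H$ such that, for all $k\ge2$,
\begin{equation}\label{rec}
p^{k+1}=\alpha_{k+1}(p^k-g^k),\qquad y^{k+1}=y^k-g^k+p^{k+1},
\end{equation}
and $2\langle y^k-y,g^k\rangle\ge\eta\|g^k\|^2$. Suppose that
$$
\textup{(a)}\ \ \eta>\kappa(\alpha)\qquad\textrm{or}\qquad\textup{(b)}\ \ \sum_k\alpha_{k+1}\|p^k-g^k\|^2<+\infty .
$$
Then $g^k\to0$, and $\|y^k-y\|$ has a finite limit.
\end{lemma}

\begin{proof}
Let $s_k=\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\alpha_{k+1}\alpha_{k+2}\alpha_{k+3}+\cdots$. Then $0\le s_k\le\alpha_{k+1}/(1-\alpha)$ and $s_k=\alpha_{k+1}(1+s_{k+1})$. Define
\begin{equation}\label{energy}
E_k=\|y^k-y+s_kp^k\|^2+\|(1+s_k)p^k\|^2 .
\end{equation}
Fix $k$, and write $s,p,g$ for $s_k,p^k,g^k$. By (\ref{rec}) we have $(1+s_{k+1})p^{k+1}=s(p-g)$, and therefore
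$$
E_{k+1}=\|y^k-y+sp-(1+s)g\|^2+\|s(p-g)\|^2 .
$$
Expanding the squares gives
\begin{equation}\label{identity}
E_k-E_{k+1}=(1+s)\big(2\langle y^k-y,g\rangle-\|g\|^2\big)+(1+2s)D,
\end{equation}
where $D=\|p\|^2+2s\langle p,g\rangle-s\|g\|^2$.

In case (a), we use $D=\|p+sg\|^2-s(1+s)\|g\|^2$ and $1+s(1+2s)\le\kappa(\alpha)$ to get
$$
E_k-E_{k+1}\ge(1+s)\big(\eta-1-s(1+2s)\big)\|g\|^2\ge(\eta-\kappa(\alpha))\|g\|^2 .
$$
In case (b), we use $D=(1+s)\|p\|^2-s\|p-g\|^2$ to get
$$
E_k-E_{k+1}\ge(\eta-1)\|g\|^2-\frac{1+\alpha}{(1-\alpha)^2}\,\alpha_{k+1}\|p-g\|^2 .
$$
In both cases $E_{k+1}+c\|g^k\|^2\le E_k+\varepsilon_k$, where $c>0$ and the numbers $\varepsilon_k\ge0$ are summable. Thus $E_k+\sum_{j\ge k}\varepsilon_j$ is nonnegative and decreases by at least $c\|g^k\|^2$ at each step. Hence $E_k$ converges and $g^k\to0$. Since $\|p^{k+1}\|\le\alpha\|p^k\|+\|g^k\|$, we also have $p^k\to0$. So $\|y^k-y\|^2$ has the same limit as $E_k$.
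\end{proof}

\begin{remark}
The point $y^k+s_kp^k$ is where the iterates would come to rest if all $g^j$ with $j\ge k$ were zero. Energies built on such a point are familiar from accelerated gradient methods. The weights $1+s_k$ and this auxiliary point are, up to indexing, those of Attouch and Cabot \cite{AC1}, who also used the weights for monotone inclusions \cite{AC2}. The threshold $\kappa(\alpha)$ is the one obtained in \cite{MFP} for nondecreasing $\{\alpha_k\}$. What we add is the choice (\ref{energy}) and the identity (\ref{identity}), which reach this threshold in one step for arbitrary $\alpha_k\in[0,\alpha]$. The weights occur only in the proof, so $\alpha_k$ may depend on the iterates.
\end{remark}

\section{Convergence of the relaxed inertial three-block AMA}

For $x=(x_1,x_2,x_3)$, write $f(x)=\sum_if_i(x_i)$ and $Lx=\sum_iL_ix_i$. The Lagrange function of (\ref{P}) is $\mathcal L(x,w)=f(x)-\langle w,Lx-b\rangle$, and the dual problem is
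\begin{equation}\label{D}
\max_{w\in H}\ \langle w,b\rangle-f_1^*(L_1^*w)-f_2^*(L_2^*w)-f_3^*(L_3^*w).
\end{equation}
Let $v(P)$ and $v(D)$ be the optimal values of (\ref{P}) and (\ref{D}). A pair $(x,w)$ is a saddle point of $\mathcal L$ if and only if
\begin{equation}\label{KKT}
Lx=b,\qquad L_i^*w\in\partial f_i(x_i)\quad(i=1,2,3).
\end{equation}
If a saddle point exists, then $v(P)=v(D)$, and the saddle points are exactly the pairs formed by a solution of (\ref{P}) and a solution of (\ref{D}).

\medskip
\noindent\textbf{Algorithm 1} (relaxed inertial three-block AMA \cite{YTP}). Take any $w^1\in H$ and $x_3^1\in H_3$, and set $p^1=0$. For $k\ge1$, compute
\begin{align*}
x_1^{k+1}&=\arg\min_{x_1}\big\{f_1(x_1)-\langle w^k,L_1x_1\rangle\big\},\\
x_2^{k+1}&=\arg\min_{x_2}\Big\{f_2(x_2)-\langle w^k,L_2x_2\rangle+\frac\gamma2\|L_1x_1^{k+1}+L_2x_2+L_3x_3^k-b\|^2\Big\},\\
r^k&=L_1x_1^{k+1}+L_2x_2^{k+1}+L_3x_3^k-b,\\
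x_3^{k+1}&=\arg\min_{x_3}\Big\{f_3(x_3)-\langle w^k+\alpha_{k+1}p^k,L_3x_3\rangle+\frac\gamma2\|L_3(x_3-x_3^k)+(1+\alpha_{k+1})\lambda_kr^k\|^2\Big\},\\
w^{k+1}&=w^k+\alpha_{k+1}p^k-\gamma\big(L_3(x_3^{k+1}-x_3^k)+(1+\alpha_{k+1})\lambda_kr^k\big),\\
p^{k+1}&=\alpha_{k+1}(p^k-\gamma\lambda_kr^k).
\end{align*}

We work under the following assumptions.

\smallskip
(A1) The function $f_1$ is $\mu$-strongly convex, with $\mu>0$. We put $\beta=\mu/\|L_1\|^2$.

(A2) The function $\mathcal L$ has a saddle point.

(A3) There are $\theta_i>0$ such that $\|L_ix_i\|\ge\theta_i\|x_i\|$ for all $x_i\in H_i$ and $i=1,2,3$.
\smallskip

Assumptions (A1) and (A3) are those of \cite{YTP}. They make each subproblem strongly convex, so the algorithm is well defined. In place of (A2), it is assumed in \cite{YTP} that (\ref{P}) has a solution and a feasible point in the relative interior of $\dom f$. This implies (A2) in finite dimensions \cite[Theorems 28.2 and 28.3]{Rock}, but not in general (Example \ref{ex1}). Assuming (A2) loses nothing, because the existence of a saddle point is one of the conclusions in \cite{YTP}.

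\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. Let $0<\gamma<4\beta$ and $\rho=2-\gamma/(2\beta)$. Let $0\le\alpha_k\le\alpha<1$ and $0<\lambda\le\lambda_k\le\Lambda$ for all $k$. Suppose that one of the following holds:

\smallskip
\textup{(C1)} $\Lambda\,\kappa(\alpha)<\rho$;

\textup{(C2)} $\Lambda<\rho$ and $\sum_k\alpha_{k+1}\|p^k-\gamma\lambda_kr^k\|^2<+\infty$.
\smallskip

\noindent Then there is a saddle point $(x^*,w^*)$ of $\mathcal L$ for which the iterates of Algorithm 1 have the following properties.

\smallskip
\textup{(i)} $(x_1^k,x_2^k,x_3^k)\rightharpoonup x^*$ and $x_1^k\to x_1^*$.

\textup{(ii)} $w^k\rightharpoonup w^*$.

\textup{(iii)} $L_1x_1^{k+1}+L_2x_2^{k+1}+L_3x_3^k\to b$.

\textup{(iv)} Suppose that, for some $i$, the function $f_i^*$ is uniformly convex on every nonempty bounded subset of $\dom f_i^*$. Then $L_i^*w^k\to L_i^*w$ for every solution $w$ of \textup{(\ref{D})}. If this $L_i^*$ is bounded below, that is, $\|L_i^*\cdot\|\ge\beta_i\|\cdot\|$ for some $\beta_i>0$, then $w^*$ is the unique solution of \textup{(\ref{D})} and $w^k\to w^*$.

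\textup{(v)} With $u^k=w^k-\gamma r^k$, both
$$
f_1(x_1^{k+1})+f_2(x_2^{k+1})+f_3(x_3^k)\quad\textrm{and}\quad
\langle w^k,b\rangle-f_1^*(L_1^*w^k)-f_2^*(L_2^*u^k)-f_3^*(L_3^*w^k)
$$
converge to $v(P)=v(D)$.
\end{theorem}

\begin{proof}
Put
$$
\hat x^k=(x_1^{k+1},x_2^{k+1},x_3^k),\qquad y^k=w^k+\gamma L_3x_3^k,\qquad g^k=\gamma\lambda_kr^k .
$$
Then $r^k=L\hat x^k-b$, and the last two lines of the algorithm are exactly (\ref{rec}). For $k\ge2$, the optimality conditions of the subproblems read
\begin{equation}\label{opt}
L_1^*w^k\in\partial f_1(\hat x_1^k),\qquad L_2^*u^k\in\partial f_2(\hat x_2^k),\qquad L_3^*w^k\in\partial f_3(\hat x_3^k).
\end{equation}
The third inclusion comes from iteration $k-1$. By starting at $k=2$, we avoid any compatibility condition between $w^1$ and $x_3^1$.

\medskip
\noindent\emph{Step 1. The residual tends to zero.}
Let $(x,w)$ be any saddle point. Put $y=w+\gamma L_3x_3$ and $e_i^k=L_i(\hat x_i^k-x_i)$, so that $e_1^k+e_2^k+e_3^k=r^k$ and $y^k-y=w^k-w+\gamma e_3^k$. Comparing (\ref{opt}) with (\ref{KKT}) gives
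\begin{gather*}
m_1^k:=\langle w^k-w,e_1^k\rangle\ge\mu\|\hat x_1^k-x_1\|^2\ge\beta\|e_1^k\|^2,\\
m_2^k:=\langle u^k-w,e_2^k\rangle\ge0,\qquad m_3^k:=\langle w^k-w,e_3^k\rangle\ge0 .
\end{gather*}
The sum of these three numbers is $\langle w^k-w-\gamma e_2^k,r^k\rangle$. Eliminating $e_2^k$, we obtain
\begin{equation}\label{key}
\beta\|e_1^k\|^2\le m_1^k+m_2^k+m_3^k=\langle y^k-y+\gamma e_1^k-\gamma r^k,\,r^k\rangle .
\end{equation}
Since $\gamma\langle e_1^k,r^k\rangle\le\beta\|e_1^k\|^2+\frac{\gamma^2}{4\beta}\|r^k\|^2$, it follows that $2\langle y^k-y,r^k\rangle\ge\gamma\rho\|r^k\|^2$. Hence
$$
2\langle y^k-y,g^k\rangle\ge\frac{\rho}{\Lambda}\|g^k\|^2 .
$$
Lemma \ref{lem} applies with $\eta=\rho/\Lambda$. It shows that $\|y^k-y\|$ converges and that $g^k\to0$. As $\lambda_k\ge\lambda$, we get $r^k\to0$, which is (iii).

Because $m_3^k\ge0$, we have $\|w^k-w\|^2+\gamma^2\|e_3^k\|^2\le\|y^k-y\|^2$, so $w^k$ and $e_3^k$ are bounded. The right side of (\ref{key}) is $(1+\|e_1^k\|)\,o(1)$. Therefore $e_1^k$ is bounded, and then
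\begin{equation}\label{mto0}
m_i^k\to0\quad(i=1,2,3),\qquad\textrm{and hence}\quad\hat x_1^k\to x_1 .
\end{equation}
Finally, $e_2^k=r^k-e_1^k-e_3^k$ is bounded. By (A3), the sequence $(\hat x^k,w^k)$ is bounded.

\medskip
\noindent\emph{Step 2. Weak cluster points are saddle points.}
Fix $\xi=(\xi_1,\xi_2,\xi_3)\in\dom f$. Adding the subgradient inequalities given by (\ref{opt}), we find
\begin{equation}\label{sub}
f(\hat x^k)\le\mathcal L(\xi,w^k)+\langle r^k,\,w^k+\gamma L_2(\xi_2-\hat x_2^k)\rangle=\mathcal L(\xi,w^k)+o(1).
\end{equation}
Let $(x,w)$ be the weak limit of a subsequence of $(\hat x^k,w^k)$. Then $Lx=b$ by (iii). By (\ref{sub}) and weak lower semicontinuity, $\mathcal L(x,w)=f(x)\le\mathcal L(\xi,w)$ for every $\xi$. Thus $(x,w)$ satisfies (\ref{KKT}).

\medskip
\noindent\emph{Step 3. There is only one weak cluster point.}
Let $(x,w)$ and $(x',w')$ be two of them. Then $y=w+\gamma L_3x_3$ and $y'=w'+\gamma L_3x_3'$ are weak cluster points of $y^k$. By Steps 1 and 2, the difference $\|y^k-y\|^2-\|y^k-y'\|^2$ converges, and hence so does $\langle y^k,y-y'\rangle$. Its limit equals both $\langle y,y-y'\rangle$ and $\langle y',y-y'\rangle$, so $y=y'$. By (\ref{KKT}),
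$$
0\le\langle w-w',L_3(x_3-x_3')\rangle=-\gamma\|L_3(x_3-x_3')\|^2 .
$$
Hence $x_3=x_3'$ and $w=w'$. Moreover, $x_1=x_1'$ by (\ref{mto0}), and then $x_2=x_2'$ by $Lx=Lx'$ and (A3). So $(\hat x^k,w^k)$ converges weakly to a saddle point $(x^*,w^*)$. Together with (\ref{mto0}), this proves (i) and (ii).

\medskip
\noindent\emph{Step 4. Proof of \textup{(iv)} and \textup{(v)}.}
Let $w$ solve (\ref{D}), and apply Step 1 to the saddle point $(x^*,w)$. Put $a^k=L_i^*w^k$ if $i\in\{1,3\}$, and $a^k=L_2^*u^k$ if $i=2$. By (\ref{fenchel}), we have $\hat x_i^k\in\partial f_i^*(a^k)$ and $x_i^*\in\partial f_i^*(L_i^*w)$. The points $a^k$ and $L_i^*w$ form a bounded subset of $\dom f_i^*$. So (\ref{unif}) and (\ref{mto0}) give $\phi(\|a^k-L_i^*w\|)\le m_i^k\to0$, whence $a^k\to L_i^*w$. Since $u^k-w^k\to0$, we obtain $L_i^*w^k\to L_i^*w$. If $L_i^*$ is bounded below, then $w^k\to w$, and therefore $w=w^*$. This proves (iv).

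Taking $\xi=x^*$ in (\ref{sub}) gives $\limsup f(\hat x^k)\le f(x^*)$. By weak lower semicontinuity, $f(\hat x^k)\to f(x^*)=v(P)$. By (\ref{fenchel}) and (\ref{opt}), the second expression in (v) equals $f(\hat x^k)-\langle r^k,w^k-\gamma L_2\hat x_2^k\rangle$, which has the same limit.
\end{proof}

We now check that Theorem \ref{main} covers the parameters of \cite{YTP}. Conditions (a) and (b) below are those of Theorems 3.1 and 3.2 of that paper, with the further restrictions of its Theorem 3.1 dropped.

\begin{corollary}\label{cor}
Assume \textup{(A1)--(A3)}. Let $\bar\varepsilon\in(0,1)$, $\gamma\in(0,2\beta\bar\varepsilon)$, $\bar\alpha=1/(2-\bar\varepsilon)$ and $0\le\alpha_k\le\alpha<1$. Then \textup{(i)--(v)} hold in each of the following cases.

\textup{(a)} There are $\lambda,\sigma,\delta>0$ such that, for all $k$,
$$
\lambda\le\lambda_k\le\frac{\delta-\alpha[\alpha(1+\alpha)+\alpha\delta+\sigma]}{\bar\alpha\delta[1+\alpha(1+\alpha)+\alpha\delta+\sigma]}.
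$$

\textup{(b)} $0<\underline\lambda\le\bar\alpha\lambda_k\le\overline\lambda<1$ for all $k$, and $\sum_k\alpha_{k+1}\|p^k-\gamma\lambda_kr^k\|^2<+\infty$.
\end{corollary}

\begin{proof}
We have $1/\bar\alpha<\rho$, so (b) implies (C2). In case (a), put $d=\delta+\alpha$ and $c=\alpha(1+d)+\sigma$. The upper bound on $\lambda_k$ is $\Lambda=\theta/\bar\alpha$, where $\theta=(\delta-\alpha c)/(\delta(1+c))>0$. With $\tau=d/(1+d)$, the inequalities $c\ge\alpha(1+d)$ and $\tau+\alpha/\tau\ge2\sqrt\alpha$ give
$$
0<\frac{\delta-\alpha c}{d(1+d)}\le(1+\alpha)\Big(1+\alpha-\tau-\frac\alpha\tau\Big)\le(1+\alpha)(1-\sqrt\alpha)^2\le\frac{(1-\alpha)^2}{1+\alpha}.
$$
Consequently
$$
\frac1\theta=1+\frac{cd}{\delta-\alpha c}\ge1+\frac{\alpha d(1+d)}{\delta-\alpha c}\ge\kappa(\alpha).
$$
Thus $\Lambda\kappa(\alpha)\le1/\bar\alpha<\rho$, which is (C1).
\end{proof}

\begin{remark}
Identity (\ref{key}) and the estimate after it are the primal form of the computation in \cite[Lemma 3.2 and Theorem 3.3]{AT}. The first half of Step 3 is Opial's argument \cite{Opial}. The proof of (v) follows \cite{YTP}; the difference is that (\ref{sub}), taken at an arbitrary $\xi$, also identifies the cluster points.
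\end{remark}

We close the section with two special cases. If $\alpha_k=0$, then Algorithm 1 is the relaxed three-block AMA, and (C1) becomes $\Lambda<2-\gamma/(2\beta)$. For $\lambda_k=1$ this is the condition $\gamma<2\beta$ of Davis and Yin \cite{DY}. If $\lambda_k=1$ and inertia is present, then (C1) allows every sequence $\{\alpha_k\}\subset[0,\alpha]$, provided that
$$
\alpha<\frac13\qquad\textrm{and}\qquad0<\gamma<\frac{2\beta(1-3\alpha)}{(1-\alpha)^2}.
$$

\section{Examples}

The examples in this section are not used in the proofs above. They show that our two corrections to the statement in \cite{YTP} are necessary.

\subsection{Existence of a saddle point}

\begin{example}\label{ex1}
Let $H_1=H_2=H_3=\ell^2$, $H=(\ell^2)^3$ and $b=0$. Let $a=(1/n)_{n\ge1}$ and $Kx=(x(n)/n)_{n\ge1}$. Define
$$
L_1x_1=(x_1,0,0),\qquad L_2x_2=(-x_2,Kx_2,0),\qquad L_3x_3=(0,0,x_3),
$$
and take $f_1=\frac12\|\cdot-a\|^2$ and $f_2=f_3=0$. Then (A1) and (A3) hold. Since $K$ is injective, the only feasible point is $0$. It solves (\ref{P}) and lies in the interior of $\dom f$, so all the assumptions of \cite{YTP} are satisfied. However, a multiplier $w=(w_1,w_2,w_3)$ in (\ref{KKT}) would satisfy $w_1=-a$ and $Kw_2=w_1$. This forces $w_2=(-1,-1,\dots)\notin\ell^2$. Hence there is no saddle point.
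\end{example}

\subsection{Strong convergence of the multipliers}

\begin{example}\label{ex2}
Let $H_1=H_2=\mathbb R$, $H_3=\ell^2$, $H=\mathbb R\times\ell^2$ and $b=0$. Put $L_1t=L_2t=(t,0)$ and $L_3x=(0,x)$. Let $h\in\Gamma_0(\ell^2)$ have bounded domain, and take $f_1(t)=f_2(t)=t^2/2$ and $f_3=h^*$. Then $f$ is finite everywhere and $0$ solves (\ref{P}). So the assumptions of \cite{YTP} hold, and so do (A1)--(A3). The function $f_1^*$ is strongly convex, but $L_1^*$ is not bounded below. The solution set of (\ref{D}) is $\{0\}\times\arg\min h$. If $h$ is the indicator function of the unit ball, the dual solution is therefore not unique.

Strong convergence can fail as well. Take $\alpha_k=0$ and $\gamma=\lambda_k=1$. These values are allowed in \cite[Theorem 3.1]{YTP}, with $\alpha=0$, $\bar\varepsilon=3/4$, $\sigma=1/4$ and $\delta=1$. The second component $\omega^k$ of $w^k$ satisfies $\omega^k-\omega^{k+1}=x_3^{k+1}\in\partial h(\omega^{k+1})$. That is, $\omega^{k+1}=\prox_h\omega^k$, where $\prox_h\omega$ denotes the minimizer of $h+\frac12\|\cdot-\omega\|^2$. Bauschke et al.\ \cite{BMR} constructed $h_0\in\Gamma_0(\ell^2)$ and a starting point whose iterates under $\prox_{h_0}$ converge weakly but not in norm. Let $h$ be the sum of $h_0$ and the indicator function of a closed ball containing these iterates. The iterates under $\prox_h$ are the same, so $w^k$ does not converge strongly.
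\end{example}

\section{Conclusions}

We proved the convergence of the relaxed inertial three-block AMA from two identities: (\ref{key}) for the subproblems and (\ref{identity}) for the inertia. The result contains both convergence theorems of \cite{YTP}, once the hypotheses used in their proofs are stated. Lemma \ref{lem} does not refer to problem (\ref{P}), so it can be used for other inertial methods of the form (\ref{rec}). We did not study the sharpness of (C1), and we end with a question about it.

\medskip
\noindent\textbf{Question.} \textit{If $\{\alpha_k\}$ may vary arbitrarily in $[0,\alpha]$, can $\kappa(\alpha)$ in \textup{(C1)} be replaced by a smaller constant?}

\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.}, 9:3--11, 2001.

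\bibitem{AT} F. J. Arag\'on-Artacho and D. Torregrosa-Bel\'en. A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes. \emph{Set-Valued Var. Anal.}, 30, 2022. arXiv:2108.01318.

\bibitem{AC1} H. Attouch and A. Cabot. Convergence rates of inertial forward-backward algorithms. \emph{SIAM J. Optim.}, 28:849--874, 2018.

\bibitem{AC2} H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. \emph{Math. Program.}, 184:243--287, 2020.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BMR} H. H. Bauschke, E. Matou\v{s}kov\'a and S. Reich. Projection and proximal point methods: convergence results and counterexamples. \emph{Nonlinear Anal.}, 56:715--738, 2004.

\bibitem{BCH} R. I. Bo\c{t}, E. R. Csetnek and C. Hendrich. Inertial Douglas--Rachford splitting for monotone inclusion problems. \emph{Appl. Math. Comput.}, 256:472--487, 2015.

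\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.}, 155:57--79, 2016.

\bibitem{CP} D. Cortild and J. Peypouquet. Krasnoselskii--Mann iterations: inertia, perturbations and approximation. \emph{J. Optim. Theory Appl.}, 2025. arXiv:2401.16870.

\bibitem{CTY} F. Cui, Y. Tang and Y. Yang. An inertial three-operator splitting algorithm with applications to image inpainting. \emph{Appl. Set-Valued Anal. Optim.}, 1, 2019. arXiv:1904.11684.

\bibitem{DP} M. N. Dao and H. M. Phan. An adaptive splitting algorithm for the sum of two generalized monotone operators and one cocoercive operator. \emph{Fixed Point Theory Algorithms Sci. Eng.}, 2021.

\bibitem{DY} D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.}, 25:829--858, 2017.

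\bibitem{Mainge} P.-E. Maing\'e. Convergence theorems for inertial KM-type algorithms. \emph{J. Comput. Appl. Math.}, 219:223--236, 2008.

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet. Inertial Krasnoselskii--Mann iterations. \emph{Set-Valued Var. Anal.}, 32, 2024. arXiv:2210.03791.

\bibitem{Opial} Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Tseng} P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. \emph{SIAM J. Control Optim.}, 29:119--138, 1991.

\bibitem{YTP} Y. Yang, Y. Tang and J. Peng. Convergence analysis of a relaxed inertial alternating minimization algorithm with applications. arXiv:2008.03716, 2020.

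\end{thebibliography}

\end{document}
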